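# A Short Proof of the Limit Theorem for Expected Shortfall Encompassing Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Wald statistics of the Expected Shortfall (ES) encompassing tests of Dimitriadis and Schnaitmann (2019) are asymptotically chi-squared. The proof covers nonlinear link functions, misspecified models and nonstationary, strong mixing data. The joint loss for the ES and the Value at Risk is a maximum of two smooth functions, and is therefore controlled by its local averages. A variance bound at single parameter values then yields the convergence rate and the limit distribution in one step. We also correct the weighting matrix of the statistic and spell out the conditions that the original argument uses implicitly.

## 1 Introduction

Forecasts of the Expected Shortfall (ES) are usually evaluated together with forecasts of the Value at Risk (VaR), since the pair admits strictly consistent loss functions (Fissler and Ziegel, 2016). Dimitriadis and Schnaitmann (2019), henceforth DS, use such a loss to test whether one ES forecast encompasses another. They estimate the weights of a forecast combination and apply a Wald test to these weights. Their main result, Theorem 2.10, gives the chi-squared limit of the statistic under possible misspecification.

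The theorem is difficult because the loss is neither smooth nor convex. DS work with its discontinuous gradient and invoke Lemma A.1 of Weiss (1991), which extends the covering argument of Huber (1967) to dependent data. To verify its conditions, they prove a lower bound on the expected gradient and import three further lemmas from Patton et al. (2019).

In this paper, we work with the loss itself. It becomes convex when a quadratic is added, a property known as weak convexity. The value of such a function at a point is bounded by its average over a small ball, up to a quadratic error. If the radius of the ball grows with the distance from the pseudo-true parameter, one weighted integral bounds the remainder of the sample loss at all scales. Fubini's theorem bounds the expectation of this integral, and completing a square finishes the argument.

The proof needs no stochastic equicontinuity theorem, no chaining or peeling, no approximate first-order condition and no preliminary rate. Apart from elementary facts, it uses a covariance inequality and a central limit theorem for mixing sums, both stated in Appendix A.

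The closest earlier method is the convexity argument of Pollard (1991) and Hjort and Pollard (1993), whose decomposition of the loss we adopt. That argument needs a convex criterion to keep the estimator in an $n^{-1/2}$-neighborhood. The final comparison with a quadratic follows Pollard (1985) and Sherman (1993). The bound by local averages is classical for convex functions (Evans and Gariepy, 1992, Section 6.3), and Davis and Drusvyatskiy (2018) use weak convexity to study subgradients of empirical risks. Our contribution is to combine these ideas through the weighted integral in Lemma 2.1, a step we have not found elsewhere. Among related results, Dimitriadis et al. (2020) treat encompassing tests for stationary, $\beta$-mixing and correctly specified models using the empirical process theory of Doukhan et al. (1995). Oberhofer and Haupt (2016) study nonlinear quantile regression under mixing, and Cai et al. (2026) analyze a different, two-step ES estimator.

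Section 2 presents the averaging principle, the structure of the loss and the limit theorems, and Section 3 concludes. Appendix A contains the proofs. Appendix B completes the comparison with the conditions of DS.

## 2 Theory

Let $(\mathcal F_t)$ be the filtration of the observed process. Write $F_t$, $h_t$ and $\mathbb E_t$ for the distribution function, density and expectation of the return $Y_{t+1}$ given $\mathcal F_t$. Two forecasters issue $\mathcal F_t$-measurable VaR forecasts $\hat{\mathbf q}_t\in\mathbb R^2$ and ES forecasts $\hat{\mathbf e}_t\in\mathbb R^2$ at level $\alpha\in(0,1)$. For $\theta=(\beta,\eta)\in\Theta\subset\mathbb R^k$, link functions combine them into
$$q_t(\theta)=g^q(\hat{\mathbf q}_t,\beta),\qquad e_t(\theta)=g^e(\hat{\mathbf e}_t,\eta)<0 .$$
This is the setting of the joint and auxiliary tests. The strict test uses $q_t(\theta)=g^q(\hat{\mathbf e}_t,\beta)$ instead. The loss is
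$$\rho_t(\theta)=\frac{q_t(\theta)-\alpha^{-1}\big(q_t(\theta)-Y_{t+1}\big)_+}{e_t(\theta)}+\log\big(-e_t(\theta)\big)-1 .$$
Sums run over the evaluation dates $t=m,\dots,m+n-1$. We put $J_n=n^{-1}\sum_t\rho_t$ and $J_n^0=\mathbb E J_n$. The estimator $\hat\theta_n$ is a measurable minimizer of $J_n$ over $\Theta$, and the pseudo-true parameter $\theta_n^*$ minimizes $J_n^0$.

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes a constant that may change between occurrences but does not depend on $n$, $t$ or $\theta$.

### 2.1 The Averaging Principle

The following lemma turns a pointwise bound into a uniform bound on growing balls.

**Lemma 2.1.** Let $W_n$ be continuous random functions on $B_n=\{u\in\mathbb R^k:|u|\le b_n\}$, where $b_n\ge2$. Suppose that

1. $W_n(u)+\kappa_n|u|^2$ is convex in $u$, for random variables $0\le\kappa_n=O_P(1)$;
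2. $\mathbb E|W_n(u)|\le\epsilon_n(1+|u|)^{3/2}$ on $B_n$, for constants $\epsilon_n\to0$.

Then
$$\sup_{|u|\le b_n/2}\frac{|W_n(u)|}{(1+|u|)^2}\xrightarrow{\;P\;}0 .$$

### 2.2 The Joint Loss for the VaR and the Expected Shortfall

For a real function $\sigma$, let $\Phi_\sigma=\sigma(q_t)/e_t+\log(-e_t)-1$, regarded as a function of $\theta$. We need the three choices
$$\sigma_0(x)=x,\qquad \sigma_1(x)=x-\frac{x-Y_{t+1}}{\alpha},\qquad \sigma_2(x)=x-\frac1\alpha\int_{-\infty}^xF_t(y)\,dy .$$
Since $e_t<0$ and $\mathbb E_t(x-Y_{t+1})_+=\int_{-\infty}^xF_t(y)\,dy$, we have
$$\rho_t=\max\{\Phi_{\sigma_0},\Phi_{\sigma_1}\},\qquad \ell_t:=\mathbb E_t\rho_t=\Phi_{\sigma_2}. \tag{2.1}$$
One differentiation covers all three functions. Dropping the index $t$ and evaluating $\sigma,\sigma',\sigma''$ at $q$,
$$\nabla\Phi_\sigma=\frac{\sigma'}{e}\nabla q+\frac{e-\sigma}{e^2}\nabla e, \tag{2.2}$$
$$
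\begin{aligned}
\nabla^2\Phi_\sigma={}&\frac{\sigma''}{e}\nabla q\nabla q^\top+\frac{\sigma'}{e}\nabla^2q-\frac{\sigma'}{e^2}\big(\nabla q\nabla e^\top+\nabla e\nabla q^\top\big)\\
&+\frac{e-\sigma}{e^2}\nabla^2e+\frac{2\sigma-e}{e^3}\nabla e\nabla e^\top .
\end{aligned}\tag{2.3}
$$
Here $\sigma_2'=1-F_t/\alpha$ and $\sigma_2''=-h_t/\alpha$.

Let $\psi_t$ be the gradient at $\theta_n^*$ of the branch that attains the maximum in (2.1). Thus $\psi_t=\nabla\Phi_{\sigma_1}(\theta_n^*)$ if $Y_{t+1}\le q_t(\theta_n^*)$, and $\psi_t=\nabla\Phi_{\sigma_0}(\theta_n^*)$ otherwise. This is the identification function of DS, and (2.2) gives $\mathbb E_t\psi_t=\nabla\ell_t(\theta_n^*)$. Define
$$S_n=\frac1{\sqrt n}\sum_t\psi_t,\qquad \Sigma_n=\operatorname{Var}(S_n),\qquad \Lambda_n=\frac1n\sum_t\mathbb E\,\nabla^2\ell_t(\theta_n^*),$$
and $\Omega_n=\Lambda_n^{-1}\Sigma_n\Lambda_n^{-1}$. By (2.3), $\Lambda_n$ is the matrix displayed block by block in Proposition 2.9 of DS.

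### 2.3 Limit Theorems under Misspecification

**Assumption 2.2.** There are constants $r>2$, $K<\infty$ and $\delta>0$ such that the following hold for all large $n$ and all evaluation dates $t$.

(a) The sequence $\xi_t$, consisting of $Y_{t+1}$ and the forecasts used at time $t$, has strong mixing coefficients $a(j)=O(j^{-\lambda})$ for some $\lambda>r/(r-2)$.

(b) The set $\Theta$ is compact, and its interior contains the closed ball $U_n$ of radius $\delta$ around $\theta_n^*$. For every $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta,\ |\theta-\theta_n^*|\ge\varepsilon}\big\{J_n^0(\theta)-J_n^0(\theta_n^*)\big\}>0 .$$

(c) The density $h_t$ is bounded by $K$ and Lipschitz with constant $K$.

(d) There are $\mathcal F_t$-measurable envelopes $Q,Q_1,Q_2,Q_3,E,E_1,E_2,E_3$, whose indices we suppress, with the following properties. On $\Theta$, we have $|q_t|\le Q$ and $-E\le e_t\le-1/K$, and $Q_1,E_1$ are Lipschitz constants of $q_t,e_t$ for pairs of points at distance at most $\delta$. On $U_n$, the Hessians of $q_t,e_t$ exist, are bounded by $Q_2,E_2$, and are Lipschitz with constants $Q_3,E_3$.

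(e) Put $V_t=1+Q+|Y_{t+1}|$ and
$$L_t=Q_1+V_t(1+E_1)+\log(1+E),\qquad M_t=Q_2+V_tE_2+L_t^2 .$$
Then $\|L_t\|_r\le K$. The variables $M_t$ are uniformly integrable, and the variables $Q_3,E_3$ are uniformly bounded in probability.

(f) All eigenvalues of $\Lambda_n$ and $\Sigma_n$ are at least $1/K$.

**Proposition 2.3.** Under Assumption 2.2, $\hat\theta_n-\theta_n^*\xrightarrow{P}0$.

**Proposition 2.4.** Under Assumption 2.2,
$$\sqrt n(\hat\theta_n-\theta_n^*)=-\Lambda_n^{-1}S_n+o_P(1),\qquad \Omega_n^{-1/2}\sqrt n(\hat\theta_n-\theta_n^*)\xrightarrow{d}\mathcal N(0,I_k).$$

Each encompassing hypothesis has the form $R^\top\theta_n^*=R^\top\theta_0$. Here $\theta_0$ is the parameter at which the links return the first forecasts, and $R\in\mathbb R^{k\times s}$ selects $s$ distinct coordinates. The joint test selects VaR and ES weights, whereas the auxiliary and strict tests select ES weights only. The Wald statistic is
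$$Z_{R,n}=n\,(\hat\theta_n-\theta_0)^\top R\,\big(R^\top\widehat\Omega_nR\big)^{-1}R^\top(\hat\theta_n-\theta_0). \tag{2.4}$$

**Theorem 2.5 (ES Encompassing Tests).** Suppose that Assumption 2.2 holds and $\widehat\Omega_n-\Omega_n\xrightarrow{P}0$. Under the null hypothesis of the joint, auxiliary or strict test,
$$Z_{R,n}\xrightarrow{d}\chi^2_s .$$

These three results are Propositions 2.8 and 2.9 and Theorem 2.10 of DS. Taken verbatim, their theorem is false, as two examples in Appendix B show. We prove it with the statistic corrected and with their Assumption 2.7 read as their own proofs use it. The points at issue are the following.

1. **Weighting matrix.** DS print $R^\top\widehat\Omega_n^{-1}R$ in place of $(R^\top\widehat\Omega_nR)^{-1}$. Example B.1 shows that this must be corrected.

2. **Uniformity.** Constants, neighborhoods and the uniqueness of the minimizer are understood uniformly in $n$ and $t$. DS obtain consistency from a theorem for a fixed population criterion. For a fixed criterion, our (b) follows from their conditions by compactness and continuity. Example B.2 shows that uniqueness for each separate $n$ is not enough.

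3. **Mixing.** DS pass from mixing of the data to mixing of the losses and scores. This step is valid if the forecasts are counted among the data or depend on a window of fixed length. Both cases give (a).

4. **Score variance.** In their Lemma S.3, DS use their no-correlation condition to equate $\operatorname{Var}(S_n)$ with $n^{-1}\sum_t\mathbb E\psi_t\psi_t^\top$. Under that identity, our $\Sigma_n$ equals theirs. Our proof also allows correlated scores.

5. **Envelopes.** Their Lemma S.1 and consistency proof apply the bounds on the links and their first derivatives throughout $\Theta$, as does our (d). We use the bounds outside $U_n$ only for consistency. Appendix B derives (e) and (f) from the conditions that DS use.

We do not need their bound on the number of exact quantile matches, their identification condition on the links, or positivity of $h_t$.

## 3 Conclusion

The limit theory of the three ES encompassing tests follows from weak convexity of the loss, a pointwise variance bound and a central limit theorem. Lemma 2.1 does the work of the Huber–Weiss argument. It involves no feature specific to the ES, so it is also available for other losses that are maxima of finitely many smooth functions.

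## References

Cai, P., Tan, K. M. and He, X. (2026). Estimation and inference for the joint autoregressive quantile-expected shortfall model. arXiv:2610.25730.

Davis, D. and Drusvyatskiy, D. (2018). Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

Dimitriadis, T., Liu, X. and Schnaitmann, J. (2020). Encompassing tests for Value at Risk and Expected Shortfall multi-step forecasts based on inference on the boundary. arXiv:2009.07341.

Dimitriadis, T. and Schnaitmann, J. (2019). Forecast encompassing tests for the Expected Shortfall. arXiv:1908.04569.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré B*, 31, 393–427.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 1680–1707.

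Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium*, 1, 221–233.

Oberhofer, W. and Haupt, H. (2016). Asymptotic theory for nonlinear quantile regression under weak dependence. *Econometric Theory*, 32, 686–713.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and Value-at-Risk). *Journal of Econometrics*, 211, 388–413.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory*, 1, 295–313.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61, 123–137.

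Weiss, A. A. (1991). Estimating nonlinear dynamic models using least absolute error estimation. *Econometric Theory*, 7, 46–68.

White, H. (2001). *Asymptotic Theory for Econometricians*, revised edition. Academic Press.

## Appendix A Proofs

We use two standard results. In both, $X_t$ is a measurable function of $\xi_t$, which may depend on $n$ and $t$, and Assumption 2.2(a) is in force.

*Covariance inequality* (Davydov; see Hall and Heyde, 1980, Corollary A.2). For $p>2$,
$$|\operatorname{Cov}(X_t,X_{t+j})|\le8\,a(j)^{1-2/p}\|X_t\|_p\|X_{t+j}\|_p .$$
By (a), we can fix $p\in(2,r)$ with $\lambda(1-2/p)>1$. Summing the covariances gives
$$\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_2\le C\sqrt n\,\max_t\|X_t\|_p . \tag{A.1}$$

*Central limit theorem* (White, 2001, Theorem 5.20). If $\mathbb EX_t=0$, $\sup_{n,t}\|X_t\|_r<\infty$ and $\operatorname{Var}(n^{-1/2}\sum_tX_t)=1$, then $n^{-1/2}\sum_tX_t\xrightarrow{d}\mathcal N(0,1)$.

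**Proof of Lemma 2.1.** Fix $\tau\in(0,1/2]$. For $|u|\le b_n/2$, put $d=\tau(1+|u|)$. The ball of radius $d$ around $u$ lies in $B_n$. For $|v|\le d$, midpoint convexity at $u+v/2$ and at $u$ gives
$$2W_n(u+\tfrac v2)-W_n(u+v)-\kappa_nd^2\ \le\ W_n(u)\ \le\ \frac{W_n(u+v)+W_n(u-v)}2+\kappa_nd^2 .$$
Averaging over $|v|\le d$ yields
$$|W_n(u)|\le\kappa_nd^2+Cd^{-k}\int_{|y-u|\le d}|W_n(y)|\,dy ,$$
where $C$ depends only on $k$. On the domain of integration, $1+|y|\le2(1+|u|)$. Hence
$$\sup_{|u|\le b_n/2}\frac{|W_n(u)|}{(1+|u|)^2}\le\kappa_n\tau^2+C\tau^{-k}\int_{B_n}\frac{|W_n(y)|}{(1+|y|)^{k+2}}\,dy .$$
By Fubini's theorem, the integral has expectation at most $\epsilon_n\int_{\mathbb R^k}(1+|y|)^{-k-1/2}dy$, which tends to zero. Let $n\to\infty$ and then $\tau\to0$. ∎

**Proof of Proposition 2.3.** On the convex set $\{|q|\le Q,\ e\le-1/K\}$, the loss is Lipschitz in $q$ with constant $C$ and in $e$ with constant $CV_t$. By (d), for $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\delta$,
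$$|\rho_t(\theta)|\le CL_t,\qquad|\rho_t(\theta)-\rho_t(\theta')|\le CL_t|\theta-\theta'| . \tag{A.2}$$
Cover $\Theta$ by $N_\varepsilon$ balls of radius $\varepsilon\le\delta$ with centers in $\Theta$. Applying (A.1) at the centers and (A.2) within the balls gives
$$\mathbb E\sup_\Theta|J_n-J_n^0|\le CN_\varepsilon n^{-1/2}+C\varepsilon .$$
As $\varepsilon$ is arbitrary, $J_n^0(\hat\theta_n)-J_n^0(\theta_n^*)\le2\sup_\Theta|J_n-J_n^0|\xrightarrow{P}0$. The claim follows from (b). ∎

**Proof of Proposition 2.4.**

*Step 1: Derivative bounds.* The three functions $\sigma_i$ satisfy $|\sigma_i'|\le1/\alpha$ and $|\sigma_i''|\le K/\alpha$. Moreover, $|\sigma_i(q_t)|\le CV_t$ for $i=0,1$, and $|\sigma_2(q_t)|\le C\,\mathbb E_tV_t$. By (2.2) and (2.3), on $U_n$,
$$|\psi_t|\le CL_t,\qquad|\nabla^2\Phi_{\sigma_0}|+|\nabla^2\Phi_{\sigma_1}|\le CM_t,\qquad|\nabla^2\ell_t|\le C\,\mathbb E_tM_t . \tag{A.3}$$
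Next, we show that
$$\omega(d):=\sup_{n,t}\ \mathbb E\sup_{|v|\le d}\big|\nabla^2\ell_t(\theta_n^*+v)-\nabla^2\ell_t(\theta_n^*)\big|\longrightarrow0\quad\text{as }d\to0. \tag{A.4}$$
Let $G\in\mathcal F_t$ be the event that all envelopes and $\mathbb E_t|Y_{t+1}|$ are at most $N$. On $G$, every factor in (2.3) with $\sigma=\sigma_2$ is bounded and Lipschitz on $U_n$, with constants depending only on $N$. Off $G$, we use (A.3). Thus
$$\omega(d)\le C_Nd+C\sup_{n,t}\mathbb E[M_t\mathbf 1_{G^c}].$$
By (e) and Markov's inequality, $\sup_{n,t}\mathbb P(G^c)\to0$ as $N\to\infty$. Uniform integrability of $M_t$ now gives (A.4).

*Step 2: The remainder at a single point.* For $|v|\le\delta$, define
$$D_t(v)=\rho_t(\theta_n^*+v)-\rho_t(\theta_n^*)-v^\top\psi_t .$$
Then $\mathbb E_tD_t(v)$ is the first-order Taylor remainder of $\ell_t$ at $\theta_n^*$. By (A.3) and (A.4),
$$|\mathbb ED_t(v)|\le C|v|^2,\qquad\Big|\frac1n\sum_t\mathbb ED_t(v)-\frac12v^\top\Lambda_nv\Big|\le\omega(|v|)\,|v|^2 . \tag{A.5}$$
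Taylor's theorem for the branch that attains the maximum at $\theta_n^*$ gives $D_t(v)\ge-CM_t|v|^2$. Together with (A.5), this implies $\|D_t(v)\|_1\le C|v|^2$. Also, $\|D_t(v)\|_r\le C|v|$ by (A.2) and (A.3). Hölder's inequality therefore yields
$$\|D_t(v)\|_p\le C|v|^{1+\gamma},\qquad\text{where }\ \frac1p=\gamma+\frac{1-\gamma}r . \tag{A.6}$$
Since $2<p<r$, we have $0<\gamma<1/2$.

*Step 3: The remainder at all points.* For $|u|\le b_n=\delta\sqrt n$, put
$$W_n(u)=\sum_t\big\{D_t(u/\sqrt n)-\mathbb ED_t(u/\sqrt n)\big\}.$$
A maximum of convex functions is convex, so (2.1) and (A.3) show that $D_t(v)+CM_t|v|^2$ is convex. The last bound in (A.3) shows that $C|v|^2-\mathbb ED_t(v)$ is convex. Hence the first condition of Lemma 2.1 holds with $\kappa_n=C(1+n^{-1}\sum_tM_t)$, which has bounded expectation. The second condition holds because (A.1) and (A.6) give
$$\mathbb E|W_n(u)|\le Cn^{-\gamma/2}|u|^{1+\gamma}.$$
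By the definition of $D_t$,
$$n\big\{J_n(\theta_n^*+u/\sqrt n)-J_n(\theta_n^*)\big\}=u^\top S_n+\tfrac12u^\top\Lambda_nu+\Delta_n(u), \tag{A.7}$$
where $|\Delta_n(u)|\le|W_n(u)|+\omega(|u|/\sqrt n)|u|^2$ by (A.5). Lemma 2.1 and (A.4) thus imply
$$\Delta_n(u_n)=o_P(1)\,(1+|u_n|)^2\quad\text{for every random sequence }u_n=o_P(\sqrt n). \tag{A.8}$$

*Step 4: Completing the square.* By (A.5),
$$J_n^0(\theta_n^*+v)-J_n^0(\theta_n^*)=n^{-1/2}v^\top\mathbb ES_n+O(|v|^2).$$
The left side is nonnegative for all small $v$, so $\mathbb ES_n=0$. By (A.1) and (A.3), the matrices $\Sigma_n$ and $\Lambda_n$ are bounded. In view of (f), $\tilde u_n:=-\Lambda_n^{-1}S_n=O_P(1)$.

Proposition 2.3 gives $\hat u_n:=\sqrt n(\hat\theta_n-\theta_n^*)=o_P(\sqrt n)$. With probability tending to one, (A.7) applies at both $\hat u_n$ and $\tilde u_n$, and its left side is minimized at $\hat u_n$. Writing $w_n=\hat u_n-\tilde u_n$ and using (f) and (A.8), we obtain
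$$\frac{|w_n|^2}{2K}\le\frac12w_n^\top\Lambda_nw_n\le\Delta_n(\tilde u_n)-\Delta_n(\hat u_n)=o_P(1)\,(1+|w_n|^2).$$
Hence $w_n=o_P(1)$, which is the first claim.

Finally, let $A_n$ be nonrandom $j\times k$ matrices with $A_n\Omega_nA_n^\top=I_j$. They are bounded, because the eigenvalues of $\Omega_n$ stay in a compact subset of $(0,\infty)$. For each unit vector $c$, the central limit theorem applies to $X_t=-c^\top A_n\Lambda_n^{-1}(\psi_t-\mathbb E\psi_t)$, whose normalized sum is $c^\top A_n\tilde u_n$. The Cramér–Wold device gives
$$A_n\sqrt n(\hat\theta_n-\theta_n^*)\xrightarrow{d}\mathcal N(0,I_j). \tag{A.9}$$
The second claim is the case $A_n=\Omega_n^{-1/2}$. ∎

**Proof of Theorem 2.5.** Put $\Gamma_n=R^\top\Omega_nR$. Since $R^\top R=I_s$, its eigenvalues stay in a compact subset of $(0,\infty)$. Under the null hypothesis, (A.9) with $A_n=\Gamma_n^{-1/2}R^\top$ gives
$$\zeta_n:=\Gamma_n^{-1/2}R^\top\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,I_s).$$
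Moreover, $\Gamma_n^{-1/2}R^\top\widehat\Omega_nR\,\Gamma_n^{-1/2}\xrightarrow{P}I_s$. Therefore $Z_{R,n}=\zeta_n^\top\{I_s+o_P(1)\}\zeta_n\xrightarrow{d}\chi_s^2$. ∎

## Appendix B Comparison with the Original Conditions

### Moment and eigenvalue conditions

In condition (h) of their Assumption 2.7, DS bound the expectations of, among others,
$$Q_1^{r+1},\quad E_1^{r+1},\quad Q_2^{(r+1)/2},\quad EE_3,\quad E_1^{r+1}|Y_{t+1}|^r,\quad |Y_{t+1}|^{2r}.$$
They print $Y_t$ for the response $Y_{t+1}$ that appears in their proofs. Their envelopes are understood to bound absolute values and norms.

Their consistency proof and Lemma S.3 also take (h) to bound the $r$-th moments of $q_t$, $\log(-e_t)$ and $q_t\nabla e_t$. Accordingly, we read (h) as bounding the $r$-th moments of $Q$, $\log(1+E)$ and $QE_1$. These bounds follow from the listed moments of $EE_1^3$ and $Q_1Q^rE_1^r$ whenever $Q_1,E_1\ge1$, and hence for all links with intercepts. Lastly, their Lemma S.2 takes the expectation of the third derivative of $q_t$. We need only that its envelope $Q_3$ is bounded in probability.

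These conditions imply Assumption 2.2(e). Since $(E_1|Y_{t+1}|)^r\le(1+E_1^{r+1})|Y_{t+1}|^r$, the norms $\|L_t\|_r$ are bounded. Thus $L_t^2$ is uniformly integrable, and so is $Q_2$. Also, $\mathbb E[E_3]\le K\,\mathbb E[EE_3]$ is bounded.

For the remaining term $V_tE_2$, we use Landau's interpolation argument. If $|\theta-\theta_n^*|\le\delta/2$ and $0<d\le\delta/2$, a Taylor expansion of $\nabla e_t$ over a step of length $d$ gives
$$|\nabla^2e_t(\theta)|\le2E_1/d+E_3d/2 .$$
Choose $d=\delta/(2\sqrt{1+E_3})$. After halving $\delta$, we may then take $E_2=C(1+E_1)\sqrt{1+E_3}$. By Hölder's inequality, $V_tE_2\le CL_t\sqrt{1+E_3}$ is bounded in $L^{2r/(r+2)}$. This exponent exceeds one, so $M_t$ is uniformly integrable.

Finally, DS assume that $\Lambda_n$ and $\Sigma_n$ are positive definite with determinants bounded away from zero. Both matrices are bounded by (A.1) and (A.3), so Assumption 2.2(f) follows.

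### Two counterexamples to the verbatim statement

In both examples, the $Y_t$ are independent and standard normal, with $\alpha$-quantile $z$ and ES $\mu<0$. The first forecasts are $(z,\mu)$. The ES link is $e_t=\hat e_{1,t}+\eta=\mu+\eta$, and $\Theta=[-1,2]\times[\mu/2,-\mu/2]$. Each example satisfies the printed Assumption 2.7 of DS and the null hypothesis, with $\theta_n^*=\theta_0=0$. We take $\widehat\Omega_n=\Omega_n$.

**Example B.1 (The weighting matrix).** Let $q_t=z+\beta$. Then $\Lambda_n$ is diagonal, and the off-diagonal entry of $\Sigma_n$ is $(1-1/\alpha)(z-\mu)/\mu^3\ne0$. Thus $\Omega_n$ is a constant matrix with correlation $\varrho\ne0$. For the auxiliary test, $R=(0,1)^\top$, the statistic with weighting matrix $R^\top\Omega_n^{-1}R$ equals $Z_{R,n}/(1-\varrho^2)$. By Theorem 2.5, its limit is not $\chi_1^2$.

**Example B.2 (Uniqueness for each $n$).** Let $X_t=\pm2^{-t}$, with independent fair signs that are independent of the returns. Put $\hat q_{2,t}=z+X_t$ and
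$$q_t=\hat q_{1,t}+\beta(\beta-1)+\beta(\hat q_{2,t}-\hat q_{1,t})=z+\beta(\beta-1)+\beta X_t .$$
By strict consistency of the loss, $\theta=0$ is the unique minimizer of $J_n^0$ for every $n$. Suppose that $\hat\theta_n=(\hat\beta_n,\hat\eta_n)\xrightarrow{P}0$. Replacing $\beta$ by $1-\beta$ changes $\rho_t$ by at most $C2^{-t}$. Dominated convergence therefore gives
$$0\le n\big\{J_n(1-\hat\beta_n,\hat\eta_n)-J_n(\hat\theta_n)\big\}\xrightarrow{P}H:=\sum_{t\ge m}\big\{\rho_t(1,0)-\rho_t(0,0)\big\}.$$
With positive probability, $X_t>0$ and $Y_{t+1}>z+1$ for all $m\le t\le N$. On this event, $H\le2^{-m}/\mu+C2^{-N}$, which is negative for large $N$. This is a contradiction. Hence $\hat\theta_n$ is inconsistent, and the joint statistic with $R=I_2$ is not bounded in probability.
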